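# A BEURLING DENSITY THEOREM FOR NON-UNIFORM MULTICHANNEL AVERAGE SAMPLING IN SEVERAL VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function in a multiply generated shift-invariant subspace of $L^p(\mathbb R^d)$, $d\ge2$, is measured by identical sensors placed on a non-uniform set $X$. Each sensor returns $s$ weighted averages. It is assumed that the generators are continuous, belong to $W(L^1)$, and generate a $p$-frame. For any $\varepsilon,\kappa>0$, one sensor with a large number $s$ of channels is constructed that gives stable sampling on *every* $s^\kappa$-separated set whose sampling rate $sD^-(X)$ is at least $1+\varepsilon$ times the Nyquist rate. No condition is imposed on the size of the gaps of $X$ or on its arithmetic structure. For band-limited functions with a convex spectrum, the sensor can be a small cluster of point evaluations. For $d\ge3$, $\kappa<1/d$ and large $s$, no sensor has this property with $\varepsilon=0$. The main tool is an asymptotically sharp bound for the density of clusters of zeros of a band-limited function.

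*Key words and phrases.* Irregular sampling, average sampling, bunched sampling, Beurling density, shift-invariant space, zero estimate.

## 1. Introduction

When a field is measured by scattered sensors, their positions are often dictated by terrain, drift or failure. The design of the sensor, however, can be chosen in advance. It is therefore natural to ask for a sensor whose success depends only on *how many* copies are in place per unit volume.

We study this question in the shift-invariant spaces

$$V^p(\Phi)=\Big\{\sum_{i=1}^r\sum_{k\in\mathbb Z^d}c_{ik}\phi_i(\cdot-k):\ (c_{ik})_k\in\ell^p(\mathbb Z^d)\Big\},\tag{1.1}$$

where the shifts of $\Phi=(\phi_1,\dots,\phi_r)^T$ form a $p$-frame, as in the work of Aldroubi, Sun and Tang [2, 3]. Such a space has a well-defined number $r_0\le r$ of degrees of freedom per unit volume, its *Nyquist rate* (see Section 2.1).

### 1.1. Average sampling and density

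A sensor with $s$ channels is a family of averaging functions $\psi_1,\dots,\psi_s$. Placed at $x$, it returns the numbers $\langle f,\psi_l(\cdot-x)\rangle$. Sampling on a set $X$ is *stable* if there are $c,C>0$ such that

$$c\|f\|_{L^p}\le\Big\|\big(\langle f,\psi_l(\cdot-x)\rangle\big)_{x\in X,\ 1\le l\le s}\Big\|_{\ell^p}\le C\|f\|_{L^p},\qquad f\in V^p(\Phi).\tag{1.2}$$

The sampling rate is $sD^-(X)$, where $D^-$ is the lower Beurling density. Density theorems of Landau's type [19] show that the rate cannot be smaller than the Nyquist rate.

On the line there are converses. Beurling [5] proved that every separated set of density greater than the Nyquist rate is a set of stable sampling for functions band-limited to an interval. Gröchenig, Romero and Stöckler obtained the same conclusion for totally positive generators of Gaussian type, with and without derivatives [15, 16].

For point samples in several variables this converse is false. Zero sets are hypersurfaces, and sets of arbitrarily large density can fail to be sampling sets [21, 23]. The known sufficient conditions are mainly of two kinds.

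The first kind restricts the gaps of $X$. It includes Beurling's covering theorem (see [21]) and the theorems of [3], where $X$ must be $\gamma$-dense for a small $\gamma$ depending on $\Phi$. Adcock, Gataric and Hansen [1] showed that the admissible gap grows when derivatives are measured, and treated non-uniform bunched sampling in one variable. Gap conditions exclude sets with large holes and in general force a rate well above the Nyquist rate.

The second kind comes close to the Nyquist rate, but for specially structured sets. Examples are suitably perturbed lattices [21] and, for the bivariate Gaussian generator, certain configurations on parallel lines [23].

In this paper we show that, for a suitable sensor, the conclusion of Beurling's theorem holds in every dimension and for all the spaces of [3], up to a factor $1+\varepsilon$ (Theorem 3.1). The sensor is chosen before $X$. The only geometric requirement is that the sensors be at least $s^\kappa$ apart, where $\kappa>0$ is prescribed and may be as small as we please. Their mean spacing at the Nyquist rate is of the much larger order $s^{1/d}$. To our knowledge the result is new even for functions band-limited to a square. For a convex spectrum we obtain a fixed cluster $A$ such that $X+A$ is a set of stable point sampling under the corresponding conditions on $X$ (Theorem 3.2). For $d\ge3$ and small $\kappa$, the factor $1+\varepsilon$ cannot be removed (Theorem 3.3).

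The idea of the proof is as follows. If $f$ vanishes on $X+A$ and $A$ is almost invariant under many translations, then many translates of $f$ vanish on most of $X+A$. Their common zeros are either isolated or lie on a large number of translates of one variety. A Bézout bound controls both cases. That bound exceeds the number of degrees of freedom by a factor $d!$. The factor cancels when zeros of high order $m$ are used, since such a zero costs about $m^d/d!$ samples and has intersection multiplicity at least $m^d$.

The translation argument comes from the zero estimates of Masser–Wüstholz and Philippon in transcendence theory [20, 22]. High multiplicities yield sharp constants in the same way in Dyson's lemma [12]; see also [14]. Those results concern polynomials. Bézout's theorem fails for entire maps [10], even band-limited ones [17]. We overcome this by a doubling estimate, in the spirit of Donnelly and Fefferman [11], which allows us to pass to trigonometric polynomials near most points of $X$.

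Section 2 fixes the notation, Section 3 states the results, and Section 4 contains the proofs.

## 2. Notation and preliminaries

Throughout, $d\ge2$, $\hat f(\xi)=\int f(x)e^{-2\pi i\xi\cdot x}dx$, and $Q_T=[-T/2,T/2]^d$. We write $|E|$ for Lebesgue measure and $\#E$ for cardinality. A set $X\subset\mathbb R^d$ is *$\delta$-separated* if $|x-x'|\ge\delta$ for all distinct $x,x'\in X$. Its lower Beurling density is

$$D^-(X)=\liminf_{T\to\infty}\ \inf_{y\in\mathbb R^d}\ T^{-d}\,\#\big(X\cap(y+Q_T)\big).$$

The amalgam space $W(L^p)$ consists of the functions $f$ for which the sequence $(\|f\|_{L^\infty(k+[0,1]^d)})_{k\in\mathbb Z^d}$ lies in $\ell^p$. Its continuous elements form $W_0(L^p)$. For $g\in W(L^1)$, the following maps are bounded [3, Section 2]:

- $f\mapsto f*g$, from $L^p$ to $W(L^p)$;
- $f\mapsto(\langle f,g(\cdot-k)\rangle)_k$, from $L^p$ to $\ell^p$;
- $c\mapsto\sum_kc_kg(\cdot-k)$, from $\ell^p$ to $W(L^p)$.

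For a compact set $S$, let $B^p_S$ be the space of continuous functions in $L^p$ whose Fourier transforms are supported in $S$. Then $B^p_S\subset W_0(L^p)$, with equivalent norms. Each $f\in B^\infty_S$ extends to an entire function on $\mathbb C^d$ with $|f(x+iy)|\le\|f\|_\infty e^{C_S|y|}$. A *convex body* is a compact convex set with non-empty interior.

### 2.1. Shift-invariant spaces

We assume that $0\ne\Phi\in W_0(L^1)^{(r)}$ and that its integer shifts form a $p$-frame for $V^p(\Phi)$ for some $p$. By [2], this property does not depend on $p$, and it implies that the spaces

$$E(\xi)=\operatorname{span}\{\hat\Phi(\xi+k):k\in\mathbb Z^d\}\subset\mathbb C^r\tag{2.1}$$

have the same dimension $r_0$ for all $\xi\in\mathbb R^d$. This is the only consequence of the frame property that we use. If the shifts form a Riesz basis, then $r_0=r$.

### 2.2. Zeros of holomorphic maps

We use four classical facts. For (i)–(iii) see [9], and for (iv) see [4].

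(i) Let $z_0$ be an isolated zero, of multiplicity $\mu$, of a holomorphic map $\mathbb C^d\to\mathbb C^d$. Take a closed ball about $z_0$ containing no other zero. Every holomorphic map that is sufficiently close on this ball has only isolated zeros in it, of total multiplicity $\mu$. If all components of the original map vanish to order at least $m$ at $z_0$, then $\mu\ge m^d$.

(ii) Suppose that finitely many holomorphic functions of $n$ variables have an isolated common zero at $z_0$. Then so do $n$ linear combinations of them, for almost every choice of the coefficients.

(iii) (Lelong, Wirtinger.) An analytic subset of $\mathbb C^d$ of pure dimension $k$ has $2k$-dimensional volume at least $\pi^k\rho^{2k}/k!$ in the ball of radius $\rho$ about any of its points. For a $k$-dimensional complex submanifold $W$ of an open subset of $\mathbb C^d$,

$$\operatorname{vol}_{2k}(W)=\sum_{\#I=k}\int_{\mathbb C^I}\#\{z\in W:z_I=c\}\,dc,$$

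where $I\subset\{1,\dots,d\}$ and $z_I=(z_i)_{i\in I}$.

(iv) (Bernstein–Kushnirenko.) Suppose that the exponents of $n$ Laurent polynomials in $n$ variables lie in a compact convex set $K$. Then they have at most $n!\,|K|$ isolated common zeros in $(\mathbb C\setminus\{0\})^n$, counted with multiplicity.

## 3. Main results

### 3.1. Average sampling under a density condition

**Theorem 3.1.** *Let $\Phi$ be as in Section 2.1, and let $\varepsilon,\kappa>0$. There exist arbitrarily large integers $s$ and functions $\psi_1,\dots,\psi_s\in W_0(L^1)$, with $\int\psi_l=1$, that have the following property. For every $s^\kappa$-separated set $X\subset\mathbb R^d$ with*

$$s\,D^-(X)\ge(1+\varepsilon)\,r_0,\tag{3.1}$$

*the stability inequality (1.2) holds for all $1\le p\le\infty$.*

*For fixed $R>0$, the same constants serve for all such $X$ that have at least $(1+\varepsilon)r_0R^d/s$ points in every cube $y+Q_R$. If $\Phi$ is real-valued, the functions $\psi_l$ can be chosen positive.*

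*Remark 3.1.* Let $\kappa<1/d$ and let $s$ be large. Then an $s^\kappa$-separated set can be much denser locally than (3.1) requires. The theorem therefore covers sets with arbitrarily large holes, all with the same sensor.

*Remark 3.2.* Some lower bound on the separation is needed. Let $\Phi$ be a tensor-product B-spline and take any $s$ averaging functions. The functions in $V^\infty(\Phi)$ that depend only on $x_d$ and have period $s+1$ form a space of dimension $s+1$. Hence a non-zero one has zero samples on $t\mathbb Z^{d-1}\times(s+1)\mathbb Z$ for every $t>0$. The density of this set tends to infinity as $t\to0$.

*Remark 3.3.* Let $U:V^2(\Phi)\to\ell^2$ be the sampling operator in (1.2). Given noisy data $y=Uf+e$ with $e\in\ell^2$, the usual frame iteration $f_{n+1}=f_n+C^{-2}U^*(y-Uf_n)$ converges geometrically, with ratio at most $1-c^2/C^2$. Its limit is within $\|e\|_{\ell^2}/c$ of $f$.

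### 3.2. Bunched sampling of band-limited functions

Theorem 3.1 will be deduced from the following result on point samples.

**Theorem 3.2.** *Let $S\subset\mathbb R^d$ be a convex body, and let $\varepsilon,\kappa,a>0$. There exist finite sets $A\subset\{x\in\mathbb R^d:|x|<a\}$, of arbitrarily large cardinality, such that the following holds for every $(\#A)^\kappa$-separated set $X$.*

(i) *If a non-zero $f\in B^\infty_S$ vanishes on $X+A$, then*

$$\#A\cdot\limsup_{T\to\infty}\frac{\#(X\cap Q_T)}{T^d}<(1+\varepsilon)|S|.$$

(ii) *If $\#A\cdot D^-(X)\ge(1+\varepsilon)|S|$, then for $1\le p\le\infty$ there are $c,C>0$ with*

$$c\|f\|_{L^p}\le\big\|(f(x+b))_{x\in X,\,b\in A}\big\|_{\ell^p}\le C\|f\|_{L^p},\qquad f\in B^p_S.$$

*For fixed $R>0$, the same constants serve for all such $X$ that have at least $(1+\varepsilon)|S|R^d/\#A$ points in every cube $y+Q_R$.*

By Landau's theorem [19], $|S|$ cannot be replaced in (ii) by a smaller number. The set $A$ is a generalized arithmetic progression in which each point is replaced by a small simplicial grid; see (4.6).

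### 3.3. The Nyquist rate itself is not attained

**Theorem 3.3.** *Let $d\ge3$, let $0<\kappa<1/d$, and let $\Phi$ be as in Section 2.1. If $s$ is large enough, then for any $\psi_1,\dots,\psi_s\in L^1$ there exist a periodic $s^\kappa$-separated set $X$ with*

$$s\,D^-(X)\ge\Big(1+\frac1{2s}\Big)r_0$$

*and a non-zero $f\in V^\infty(\Phi)$ such that $\langle f,\psi_l(\cdot-x)\rangle=0$ for all $x\in X$ and all $l$.*

*Remark 3.4.* Thus, for $d\ge3$ and $\kappa<1/d$, the loss in Theorem 3.1 is at least $1/(2s)$ when $s$ is large. We do not determine the least number of channels for a given $\varepsilon$, nor whether $\varepsilon=0$ is possible for $d=2$. The mesh of the small grids in $A$ and the lower stability constants are obtained by compactness and are not explicit.

## 4. Proofs

### 4.1. A zero estimate

Fix integers $q>d$ and $n,\ell,m\ge1$, and real numbers $\delta\ge4$ and $0<a\le1$. Choose $\gamma_1,\dots,\gamma_q\in\mathbb R^d$ whose $qd$ coordinates are algebraically independent over $\mathbb Q$. For integers $N\ge0$ put

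$$G_N=\{k_1\gamma_1+\dots+k_q\gamma_q:\ k_i\in\mathbb Z,\ 0\le k_i\le N\}.$$

Then $\#G_N=(N+1)^q$ and $G_N+G_{N'}=G_{N+N'}$. After multiplying the $\gamma_i$ by a small rational number, we may assume that $G_{n+d\ell}\subset\{|x|<a/2\}$.

Let $g$ be entire, let $0\le j\le d$, and let $I$ be a proper subset of $\{1,\dots,d\}$. For $c\in\mathbb C^I$ and a complex matrix $\Lambda=(\lambda_{ib})$, consider the $d$ equations

$$z_I=c,\qquad\sum_{b\in G_{j\ell}}\lambda_{ib}\,g(z+b)=0\quad(1\le i\le d-\#I).\tag{4.1}$$

Count their isolated solutions in the open ball $\{z\in\mathbb C^d:|z|<\delta/2\}$, with multiplicity. By Section 2.2(i), this count is a lower semicontinuous function of $(g,c,\Lambda)$, where entire functions carry the topology of locally uniform convergence.

Let $\mathcal N_{j,I}(g)\in[0,\infty]$ be the integral of the count with respect to Lebesgue measure in $c$ and the standard Gaussian probability measure in $\Lambda$. For $I=\emptyset$ there is no variable $c$. Define

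$$\mathcal M(g)=\frac{\mathcal N_{d,\emptyset}(g)}{(n+1)^qm^d}+\frac1{(\ell+1)^{q-d}}\sum_{j=0}^d\ \sum_{k=1}^{d-1}k!\Big(\frac4\delta\Big)^{2k}\sum_{\#I=k}\mathcal N_{j,I}(g).\tag{4.2}$$

By Fatou's lemma, $\mathcal M$ is lower semicontinuous. It is unchanged when $g$ is multiplied by a non-zero constant.

**Lemma 4.1.** *If $g\not\equiv0$ is entire and vanishes to order at least $m$ at every point of $G_{n+d\ell}$, then $\mathcal M(g)\ge1$.*

*Proof.* For $0\le j\le d$ let

$$Z_j=\{z\in\mathbb C^d:\ g(z+b)=0\text{ for all }b\in G_{j\ell}\}.$$

This analytic set contains $G_{n+(d-j)\ell}$. Let $k_j$ be the largest local dimension of $Z_j$ at a point of $G_{n+(d-j)\ell}$. Both families of sets decrease with $j$, so

$$d-1\ge k_0\ge k_1\ge\dots\ge k_d\ge0.$$

Suppose first that $k_d=0$. Then each point of $G_n$ is an isolated common zero of the functions $g(\cdot+b)$, $b\in G_{d\ell}$, and all these functions vanish there to order at least $m$. Section 2.2(i) and (ii) give $\mathcal N_{d,\emptyset}(g)\ge(n+1)^qm^d$, as required.

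Now suppose that $k_d\ge1$. Then $k_j=k_{j+1}=k\ge1$ for some $j<d$. Let $Y$ be a $k$-dimensional irreducible component of $Z_{j+1}$ through a point $b_0\in G_{n+(d-j-1)\ell}$. For $b\in G_\ell$, the translate $Y+b$ lies in $Z_j$. It passes through $b_0+b\in G_{n+(d-j)\ell}$, where $Z_j$ has dimension at most $k$. Hence $Y+b$ is an irreducible component of $Z_j$.

We claim that at least $(\ell+1)^{q-d}$ of these translates are distinct. The set $H=\{t\in\mathbb R^d:Y+t=Y\}$ is a closed subgroup of $\mathbb R^d$. It is a proper subgroup, since otherwise $g$ would vanish on $\mathbb R^d$. Therefore there is $\theta\in\mathbb R^d\setminus\{0\}$ with $\theta\cdot t\in\mathbb Z$ for all $t\in H$. Let

$$\Gamma=\Big\{v\in\mathbb Z^q:\ \sum_iv_i\gamma_i\in H\Big\}.$$

Suppose that $\Gamma$ contains $d+1$ linearly independent vectors. The corresponding points $t_0,\dots,t_d\in H$ then have algebraically independent coordinates. The square matrix with rows $(t_i,\theta\cdot t_i)$ is singular. Expanding its determinant along the last column gives a linear relation, with integer coefficients $\pm\theta\cdot t_i$, among the maximal minors of the matrix with rows $t_i$. These minors are linearly independent over $\mathbb Q$, so $\theta\cdot t_i=0$ for every $i$. Since $t_1,\dots,t_d$ span $\mathbb R^d$, we get $\theta=0$, a contradiction.

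Thus $\Gamma$ has rank at most $d$. Choose $q-d$ coordinate directions whose span meets $\Gamma$ only at $0$. The elements of $G_\ell$ that involve only these directions give distinct translates of $Y$. This proves the claim.

Let $W$ be the set of regular points of $Z_j$ that lie in $\{|z|<\delta/2\}$ and on one of the translates $Y+b$, $b\in G_\ell$. It is a $k$-dimensional manifold and is open in $Z_j$. Each translate meets the unit ball, and the singular points of $Z_j$ have zero volume in each component. Hence Section 2.2(iii), with $\rho=\delta/4$, gives

$$\sum_{\#I=k}\int_{\mathbb C^I}\#\{z\in W:z_I=c\}\,dc\ \ge\ \frac{(\ell+1)^{q-d}}{k!}\Big(\frac\delta4\Big)^{2k}.$$

By Sard's theorem, for almost every $c$ each point of $W\cap\{z_I=c\}$ is isolated in $Z_j\cap\{z_I=c\}$. There are at most countably many such points. By Section 2.2(ii), all of them are isolated solutions of (4.1) for almost every $\Lambda$. So the left side above is at most $\sum_{\#I=k}\mathcal N_{j,I}(g)$, and $\mathcal M(g)\ge1$. $\square$

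**Lemma 4.2.** *Let $S'$ be a convex body contained in $Q_\sigma$, where $\sigma\ge1$, and let $T>\delta$. Let $F$ be a trigonometric polynomial with frequencies in $S'\cap T^{-1}\mathbb Z^d$, and let $X'\subset Q_{T-\delta}$ be $\delta$-separated. Then*

$$\sum_{x\in X'}\mathcal M\big(F(x+\cdot)\big)\le D_0T^d,\qquad D_0:=\frac{d!\,|S'|}{(n+1)^qm^d}+\frac{C_d\,\sigma^d}{\delta\,(\ell+1)^{q-d}},\tag{4.3}$$

*where $C_d$ depends only on $d$.*

*Proof.* The open complex balls of radius $\delta/2$ about the points of $X'$ are disjoint. They lie in $\Omega^d$, where

$$\Omega=\{\zeta\in\mathbb C:|\operatorname{Re}\zeta|<T/2,\ |\operatorname{Im}\zeta|<\delta/2\}.$$

The substitution $w_i=e^{2\pi iz_i/T}$ is biholomorphic from $\Omega^d$ onto its image. It turns every linear combination of translates of $F$ into a Laurent polynomial with exponents in $TS'$. Applying Section 2.2(iv) for each $\Lambda$, we get

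$$\sum_{x\in X'}\mathcal N_{d,\emptyset}\big(F(x+\cdot)\big)\le d!\,|S'|\,T^d.$$

Let $\#I=k\ge1$. In the term belonging to $x$, use $c'=x_I+c$ as the variable of integration. Only $c'\in\Omega^I$ contribute, and $\Omega^I$ has measure $(T\delta)^k$. For fixed $c'$ and $\Lambda$, we are counting isolated common zeros of $d-k$ Laurent polynomials in $d-k$ variables, with exponents in a cube of side $\sigma T$. Hence

$$\sum_{x\in X'}\mathcal N_{j,I}\big(F(x+\cdot)\big)\le(T\delta)^k(d-k)!\,(\sigma T)^{d-k}.$$

Inserting these bounds in (4.2) and using $\delta^{-k}\le\delta^{-1}$ proves (4.3). $\square$

### 4.2. Local behavior of band-limited functions

We first show that a band-limited function has bounded doubling near most points. We need an estimate in one variable.

**Lemma 4.3.** *There is an absolute constant $C$ such that, for every non-zero polynomial $P$ of one variable and degree at most $N$, every $w\in\mathbb C$ and every $t>0$,*

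$$\Big|\Big\{x\in\mathbb R:\ \Big|\log\frac{|P(x+w)|}{|P(x)|}\Big|>t\Big\}\Big|\le\frac{CN|w|}t.$$

*Proof.* By scaling we may assume that $|w|=1$. The logarithm is the sum, over the zeros $\zeta$ of $P$, of

$$L_\zeta(x)=\log|x+w-\zeta|-\log|x-\zeta|.$$

If $|\operatorname{Im}\zeta|\le2$, then $\|L_\zeta-L_{\zeta-5i}\|_{L^1(\mathbb R)}\le C$. Indeed, the difference has at worst logarithmic singularities and is $O(|x-\operatorname{Re}\zeta|^{-2})$ at infinity, uniformly in $\zeta$ and $w$. By Chebyshev's inequality we may therefore replace each such zero by $\zeta-5i$.

It remains to treat separately the zeros with $\operatorname{Im}\zeta<-2$ and those with $\operatorname{Im}\zeta>2$. The two cases are symmetric. In the first, $\sum L_\zeta(x)=\operatorname{Re}(wH(x))$, where

$$H(z)=\sum_\zeta\int_0^1\frac{d\tau}{z+\tau w-\zeta}.$$

This function belongs to the Hardy space $H^2$ of the upper half-plane, and $\int_{\mathbb R}|\operatorname{Im}H|\le\pi N$. Up to sign, $\operatorname{Re}H$ is the Hilbert transform of $\operatorname{Im}H$. Kolmogorov's weak type $(1,1)$ inequality completes the proof. $\square$

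**Lemma 4.4.** *For each compact set $S'$ there is a constant $C_1$ with the following property. Let $F\in B^\infty_{S'}$ with $\|F\|_\infty\le1$, and let $1\le\rho\le T$ and $t>0$. Then the set of $x\in Q_T$ for which*

$$|F(x)|\ge e^{-T}\quad\text{and}\quad\max_{w\in\mathbb C^d,\,|w|\le\rho}|F(x+w)|>3e^t|F(x)|$$

*has measure at most $C_1(\rho/t)^{1/2}T^d$.*

*Proof.* Constants in this proof depend only on $S'$ and $d$. By Cauchy's estimates, a Taylor polynomial $P$ of $F$ of degree at most $CT$ satisfies $|F-P|\le e^{-T}$ on $\{|z|\le(d+1)T\}$. If $P\equiv0$, the set in question is empty. Otherwise let $u=\log|P|$.

Fix $w\in\mathbb C^d$ with $|w|\le2\rho$. Write $u(x+w)-u(x)$ as a sum of $d$ differences by changing one coordinate at a time. For almost every choice of the other coordinates, Lemma 4.3 applies to the $i$-th difference as a function of $x_i$. The square root of its modulus thus has integral over $[-T/2,T/2]$ at most

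$$\int_0^\infty\min(T,\,CT\rho/\lambda)\,\frac{d\lambda}{2\sqrt\lambda}\le C'T\rho^{1/2}.$$

Consequently

$$\int_{Q_T}|u(x+w)-u(x)|^{1/2}dx\le C\rho^{1/2}T^d.\tag{4.4}$$

If $P(x)\ne0$, the function $v(w)=\max(u(x+w)-u(x),0)$ is continuous and subharmonic on $\mathbb C^d$. It therefore satisfies the inequality of Fefferman and Stein [13]

$$\max_{|w|\le\rho}v^{1/2}\le C\rho^{-2d}\int_{|w|\le2\rho}v^{1/2}.\tag{4.5}$$

We recall the argument, for $\rho=1$ and $v$ not identically zero on the larger ball. Let $w_0$ maximize $(2-|w|)^{4d}v(w)$ on $\{|w|\le2\}$, and put $\tau=2-|w_0|$. On the ball of radius $\tau/2$ about $w_0$ we have $v\le2^{4d}v(w_0)$. The mean value inequality on that ball gives $v(w_0)\le C\tau^{-2d}v(w_0)^{1/2}\int_{|w|\le2}v^{1/2}$. This bounds $\tau^{2d}v(w_0)^{1/2}$ and proves (4.5).

Combine (4.4), (4.5) and Chebyshev's inequality. Outside a subset of $Q_T$ of measure at most $C_1(\rho/t)^{1/2}T^d$, we obtain $\max_{|w|\le\rho}|P(x+w)|\le e^t|P(x)|$. If also $|F(x)|\ge e^{-T}$, then $|P(x)|\le2|F(x)|$, and so

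$$\max_{|w|\le\rho}|F(x+w)|\le2e^t|F(x)|+e^{-T}\le3e^t|F(x)|.\qquad\square$$

Next we approximate by trigonometric polynomials, with an error that is small relative to the function at most points.

**Lemma 4.5.** *Let $f\in B^\infty_S$ with $\|f\|_\infty=1$. Let $0<\eta<1/2$, and put $S'=S+[-\eta,\eta]^d$ and $\beta=\eta^2/4$. For large $T$ there are trigonometric polynomials $F_T$, with frequencies in $S'\cap T^{-1}\mathbb Z^d$ and $\|F_T\|_\infty\le1$, such that as $T\to\infty$:*

(a) $\max_{Q_{(1-\eta/2)T}}|F_T-f|=o(e^{-\beta T})$;

(b) $\big|\{x\in Q_{(1-\eta/2)T}:|F_T(x)|<e^{-\beta T}\}\big|=o(T^d)$.

*Proof.* Let $K$ be the largest even integer not exceeding $\eta^2T/2$. Let $\chi(t)$ be the probability density on $\mathbb R$ proportional to $(\sin\tau/\tau)^K$, where $\tau=2\pi\eta t/K$. Its spectrum lies in $[-\eta,\eta]$. If $|t|\ge\eta T/4$, then $|\tau|\ge\pi$. Hence

$$\int_{|t|\ge\eta T/4}\chi(t)\,dt\le\frac{2\pi^{1-K}}{2(\sin1)^K}\le\pi2^{-K}.$$

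Put $\omega=\mathbf 1_{Q_T}*(\chi\otimes\dots\otimes\chi)$. Then $\omega\ge0$ and $\sum_{k\in\mathbb Z^d}\omega(\cdot+Tk)=1$. Define

$$F_T=\sum_{k\in\mathbb Z^d}(f\omega)(\cdot+Tk).$$

The function $f\omega$ is integrable and has spectrum in $S'$, so its periodization $F_T$ has the stated frequencies. Moreover $|F_T|\le1$, and on $Q_{(1-\eta/2)T}$ we have

$$|F_T-f|\le2(1-\omega)\le2d\pi2^{-K}.$$

Since $(\log2)/2>1/4$, this proves (a).

In view of (a), part (b) follows if $|\{x\in Q_T:|f(x)|<e^{-\beta T/2}\}|=o(T^d)$. Choose $x_0\in\mathbb R^d$ with $f(x_0)\ne0$. For each real unit vector $\theta$, the function $t\mapsto f(x_0+t\theta)$ is of exponential type, is bounded on $\mathbb R$, and is not identically zero. Therefore [18, Chapter III]

$$\int_{\mathbb R}\frac{\big|\log|f(x_0+t\theta)|\big|}{1+t^2}\,dt<\infty,$$

and so $\int_0^{dT}\big|\log|f(x_0+t\theta)|\big|\,dt=o(T^2)$. It follows that

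$$T^{-1}\big|\{t\in[0,dT]:|f(x_0+t\theta)|<e^{-\beta T/2}\}\big|\to0$$

for each $\theta$. Integration in polar coordinates about $x_0$, with bounded convergence in $\theta$, proves (b). $\square$

### 4.3. Proof of Theorem 3.2

*Proof of part (i).* We may assume that $a\le1$. Choose $0<\eta<1/2$ so small that the convex body $S'=S+[-\eta,\eta]^d$ satisfies

$$(1-\eta)^{-d-2}e^\eta(1+\eta)|S'|<(1+\varepsilon)|S|.$$

**Step 1: the size of the cluster.** Fix an integer $q>\max(d,d/\kappa)$. Fix $m$ with $\binom{m+d-1}d\le(1+\eta)m^d/d!$. For a large integer $n$ put $\ell=\lfloor\eta n/(dq)\rfloor$, and take the progressions $G_N$ of Section 4.1. The cluster will be one of the sets

$$A_h=G_{n+d\ell}+\{h\alpha:\ \alpha\in\mathbb Z_{\ge0}^d,\ \alpha_1+\dots+\alpha_d<m\}.\tag{4.6}$$

For all small $h>0$, this set lies in $\{|x|<a\}$ and has exactly

$$s_0=(n+d\ell+1)^q\binom{m+d-1}d$$

points. Put $\delta=s_0^\kappa$, so that $\delta\ge n^{q\kappa}$. Since $(n+d\ell+1)^q\le e^\eta(n+1)^q$, the constant $D_0$ of (4.3) satisfies

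$$s_0D_0\le e^\eta(1+\eta)|S'|+O(n^{d-q\kappa})\qquad(n\to\infty).$$

Fix any $n$ so large that $\ell\ge1$, $\delta\ge4$, and

$$(1-\eta)^{-d-2}s_0D_0<(1+\varepsilon)|S|.\tag{4.7}$$

This fixes the functional $\mathcal M$.

**Step 2: the mesh $h$.** Let $v_d$ be the volume of the unit ball of $\mathbb R^d$, and let $C_1$ be the constant of Lemma 4.4 for $S'$. Choose $t_1,t_2,\dots>0$ such that

$$C_1\sum_{\rho=1}^\infty\Big(\frac{\rho+1}{t_\rho}\Big)^{1/2}\le\eta D_0v_d,\tag{4.8}$$

and put $M_\rho=3e^{t_\rho}$.

We claim that, for all large integers $\nu$, every entire function $g$ with

$$\max_{|z|\le1}|g|=1,\qquad\max_{|z|\le\rho}|g|\le M_\rho\quad(\rho=1,\dots,\nu),\qquad\max_{A_{1/\nu}}|g|\le\nu^{-m}\tag{4.9}$$

satisfies $\mathcal M(g)>1-\eta$.

Suppose that there are counterexamples $g_\nu$ for infinitely many $\nu$. By Montel's theorem, a subsequence converges locally uniformly to an entire function $g\not\equiv0$. Let $b\in G_{n+d\ell}$, and let $\alpha$ be a multi-index of order less than $m$. The forward difference quotient of $g_\nu$ of order $\alpha$ at $b$, with step $1/\nu$, uses only values on $A_{1/\nu}$. Its modulus is thus at most $2^m/\nu$. It is also an average of $\partial^\alpha g_\nu$ over points within $m/\nu$ of $b$, so it tends to $\partial^\alpha g(b)$.

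Hence $g$ vanishes to order at least $m$ on $G_{n+d\ell}$, and $\mathcal M(g)\ge1$ by Lemma 4.1. Lower semicontinuity gives $\mathcal M(g)\le1-\eta$, a contradiction.

Fix such a $\nu$, large enough that $A:=A_{1/\nu}$ has $s_0$ points and lies in $\{|x|<a\}$. No choice so far depends on a function $f$ or on a set $X$.

**Step 3: counting.** Let $X$ be $\delta$-separated. Suppose that $f\in B^\infty_S$ vanishes on $X+A$ and that $\|f\|_\infty=1$. Let $T$ be large, and let $F=F_T$ be given by Lemma 4.5.

Let $E_T$ be the set of $y\in Q_{(1-\eta/2)T}$ such that either $|F(y)|<e^{-\beta T}$, or

$$\max_{|w|\le\rho+1}|F(y+w)|>M_\rho|F(y)|\quad\text{for some }\rho\in\{1,\dots,\nu\}.$$

By Lemma 4.4, Lemma 4.5(b) and (4.8), we have $|E_T|\le(\eta D_0v_d+o(1))T^d$.

The real unit balls about the points of $X_T=X\cap Q_{(1-\eta)T}$ are disjoint and lie in $Q_{(1-\eta/2)T}$. Hence, for all but at most $(\eta D_0+o(1))T^d$ points $x\in X_T$, the unit ball about $x$ contains a point $y\notin E_T$. For such an $x$, put

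$$g=\frac{F(x+\cdot)}{\max_{|z|\le1}|F(x+z)|}.$$

The denominator is at least $|F(y)|$, so the first two conditions of (4.9) hold. The denominator is also at least $e^{-\beta T}$, while $|F|=|F-f|=o(e^{-\beta T})$ on $x+A$. So the third condition holds for large $T$, uniformly in $x$. By Step 2, $\mathcal M(F(x+\cdot))>1-\eta$.

Lemma 4.2 now yields

$$(1-\eta)\big(\#X_T-\eta D_0T^d-o(T^d)\big)\le D_0T^d.$$

Since $(1-\eta)^{-1}+\eta\le(1-\eta)^{-2}$, we conclude that

$$\limsup_{T\to\infty}T^{-d}\,\#(X\cap Q_T)\le(1-\eta)^{-d-2}D_0.$$

Together with (4.7), this proves (i). $\square$

*Proof of part (ii).* We use Beurling's weak limits [5], followed by the argument of [21, Theorem 2.1].

Choose $\eta>0$ so that $S_1=S+[-\eta,\eta]^d$ satisfies $(1+\eta)|S_1|\le(1+\varepsilon/2)|S|$. Take $A$ from part (i), applied with $S_1$ and $\eta$ in place of $S$ and $\varepsilon$. This $A$ also satisfies (i) for $S$ and $\varepsilon$.

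Put $D=(1+\varepsilon/2)|S|/\#A$. Let $\mathcal X_R$ be the class of $(\#A)^\kappa$-separated sets with at least $DR^d$ points in every closed cube $y+Q_R$. Every set in (ii) belongs to $\mathcal X_R$ for some $R$. Every member of $\mathcal X_R$ has lower density at least $D$.

We claim that there is a constant $C_R$ such that

$$\|f\|_\infty\le C_R\sup_{X+A}|f|,\qquad f\in B^\infty_{S_1},\quad X\in\mathcal X_R.\tag{4.10}$$

If not, then after translations there are $X_j\in\mathcal X_R$ and $f_j\in B^\infty_{S_1}$ with

$$\|f_j\|_\infty=1,\qquad|f_j(0)|\ge1/2,\qquad\sup_{X_j+A}|f_j|\to0.$$

Along a subsequence, $f_j$ converges locally uniformly to a non-zero $f\in B^\infty_{S_1}$, and the uniformly separated sets $X_j$ converge locally to a set $Y\in\mathcal X_R$. Then $f$ vanishes on $Y+A$, which contradicts (i) for $S_1$ and $\eta$.

Choose a Schwartz function $\zeta$ with $\zeta(0)=1$ and spectrum in $[-\eta,\eta]^d$. For $f\in B^p_S$ and $y\in\mathbb R^d$, apply (4.10) to $f\,\zeta(\cdot-y)$. This gives

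$$|f(y)|\le C_R\sup_{\lambda\in X+A}|f(\lambda)|\,|\zeta(\lambda-y)|.$$

For $p<\infty$, take $p$-th powers, replace the supremum by a sum, and integrate in $y$. We obtain $\|f\|_{L^p}\le C_R\|\zeta\|_{L^p}\|f|_{X+A}\|_{\ell^p}$. The case $p=\infty$ is (4.10). The upper inequality follows from $B^p_S\subset W_0(L^p)$ and the separation of $X$. $\square$

### 4.4. Proof of Theorem 3.1

We split $V^p(\Phi)$ into frequency bands whose total volume is almost $r_0$.

**Lemma 4.6.** *Let $\eta>0$, let $L$ be a sufficiently large even integer, and put $J=r_0L^d$. There are cubes $S_1,\dots,S_J$, each a translate of $Q_{(1+\eta)/L}$, and Schwartz functions $\chi_j$ with $\operatorname{supp}\hat\chi_j\subset S_j$, such that*

$$\|f\|_{L^p}\le C\sum_{j=1}^J\|f*\chi_j\|_{L^p},\qquad f\in V^p(\Phi),\quad1\le p\le\infty.$$

*If $\Phi$ is real-valued, the $\chi_j$ can be chosen in complex conjugate pairs.*

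*Proof.* For each $\xi$ there are $k_1,\dots,k_{r_0}\in\mathbb Z^d$ such that the vectors $\hat\Phi(\xi+k_i)$ form a basis of $E(\xi)$. Since $\hat\Phi$ is continuous and $\dim E$ is constant, the same $k_i$ work in a neighborhood of $\xi$.

Divide $Q_1$ into $L^d$ closed cubes of side $1/L$. For large $L$, compactness shows that on each of these cubes a single choice of the $k_i$ works throughout. Translating each cube by its $r_0$ vectors $k_i$ gives $J$ cubes. Let $S_j$ be their concentric dilates by $1+\eta$. Choose smooth $\hat\chi_j$, supported in $S_j$ and equal to $1$ on the undilated cube. If $\Phi$ is real, then $\hat\Phi(-\xi)=\overline{\hat\Phi(\xi)}$. Since $L$ is even, the cubes are paired by $\xi\mapsto-\xi$, and all choices can then be made symmetrically.

Put $\Theta_j=\Phi*\chi_j\in W_0(L^1)^{(r)}$ and

$$M(\xi)=\sum_{j=1}^J\sum_{k\in\mathbb Z^d}\hat\Theta_j(\xi+k)\hat\Theta_j(\xi+k)^*.$$

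This periodic matrix is positive semidefinite and has range $E(\xi)$. Its entries have absolutely convergent Fourier series. As its rank is constant, its non-zero eigenvalues stay in a compact subset of $(0,\infty)$. Its pseudo-inverse is

$$M^\dagger=\frac1{2\pi i}\oint\lambda^{-1}(\lambda-M)^{-1}d\lambda,$$

where the contour surrounds that compact set but not $0$. By Wiener's lemma, $M^\dagger$ also has an absolutely convergent Fourier series. So $M^\dagger\hat\Phi$ is the Fourier transform of some $\Phi^\dagger\in W_0(L^1)^{(r)}$.

For $f=\sum_kc_k^T\Phi(\cdot-k)$, with $c_k\in\mathbb C^r$, we claim that

$$f=\sum_ka_k^T\Phi^\dagger(\cdot-k),\qquad a_k=\sum_{j=1}^J\int(f*\chi_j)(x)\,\overline{\Theta_j(x-k)}\,dx.\tag{4.11}$$

If $c$ is finitely supported, Plancherel's formula shows that the Fourier series of $a$ and $c$ satisfy $\hat a^T=\hat c^TM$. Then (4.11) follows from $MM^\dagger\hat\Phi=\hat\Phi$. At any fixed point, both sides of (4.11) are linear forms in $c$ with absolutely summable coefficients. Hence (4.11) holds for every bounded $c$. The lemma follows from (4.11) and the amalgam bounds of Section 2. $\square$

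*Proof of Theorem 3.1.* Choose $\eta>0$ with $(1+\eta)^{d+2}\le1+\varepsilon$, and apply Lemma 4.6. Let $A$ be given by Theorem 3.2 for the cube $Q_{(1+\eta)/L}$, with $\eta$ in place of $\varepsilon$, and with $\#A\ge1/\eta$. Modulation does not change absolute values, so the same $A$ serves for every $S_j$.

Put $s=J\cdot\#A+1$ and

$$\psi_{j,b}(y)=\overline{\chi_j(b-y)},\qquad1\le j\le J,\quad b\in A.$$

Then $\langle f,\psi_{j,b}(\cdot-x)\rangle=(f*\chi_j)(x+b)$, and $f*\chi_j\in B^p_{S_j}$.

Let $X$ be $s^\kappa$-separated and satisfy (3.1). It is then $(\#A)^\kappa$-separated. Since $s\le(1+\eta)J\cdot\#A$, we have

$$\#A\cdot D^-(X)\ge\frac{(1+\varepsilon)r_0}{(1+\eta)J}\ge\frac{(1+\eta)^{d+1}}{L^d}=(1+\eta)|S_j|.$$

By Theorem 3.2(ii), each $\|f*\chi_j\|_{L^p}$ is bounded by a constant times the $\ell^p$-norm of the samples. Lemma 4.6 then gives the lower inequality in (1.2). The same computation applies to counts in cubes of side $R$, and gives the asserted uniformity. The upper inequality holds for any averaging functions in $W_0(L^1)$, by the first amalgam bound and the separation of $X$.

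It remains to normalize. As the last channel take $\psi_s(y)=c_d(1+|y|^2)^{-d}$, with $c_d$ chosen so that $\int\psi_s=1$. Add to each $\psi_{j,b}$ the multiple of $\psi_s$ that makes its integral equal to $1$. If $\Phi$ is real, proceed instead as follows. Replace each conjugate pair by its real and imaginary parts, add a multiple of $\psi_s$ large enough to make each function positive, and divide each by its integral. In both cases the channels undergo an invertible linear change, which preserves (1.2). $\square$

### 4.5. Proof of Theorem 3.3

We adapt the characteristic class argument used for complex $k$-regular maps; see [6].

Let $\ell$ now denote a prime, and let $\mathcal C$ be the space of ordered $\ell$-tuples of distinct points of $\mathbb R^d$. The group $\mathbb Z/\ell$ acts freely on $\mathcal C$ by cyclic permutation. We use the following result [7, Theorem 6.1], which goes back to [8]: the natural map

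$$H^i(\mathbb Z/\ell;\mathbb F_\ell)\to H^i\big(\mathcal C/(\mathbb Z/\ell);\mathbb F_\ell\big)\tag{4.12}$$

is injective for $i\le(d-1)(\ell-1)$.

*Proof.* Let $\ell$ be the least prime that does not divide $s$. By Chebyshev's estimates, $\ell=O(\log s)$. Choose a rational number $L>0$ with

$$\Big(1+\frac1{2s}\Big)r_0\le\frac{s\ell}{L^d}<\frac{s}{s-1/2}\,r_0.\tag{4.13}$$

Put $\delta=s^\kappa$. Since $\kappa<1/d$, we have $L\ge\ell\delta$ for large $s$. Choose a positive integer $T$ such that $T/L$ is an integer, and put $J=(T/L)^d$.

For $\xi\in T^{-1}\mathbb Z^d$ and $v\in\mathbb C^r$, the function $\sum_ke^{2\pi ik\cdot\xi}v^T\Phi(\cdot-k)$ is $T\mathbb Z^d$-periodic. Its Fourier coefficients are $v^T\hat\Phi(\xi+k)$, at the frequencies $\xi+k$. These functions therefore span a subspace $\Pi\subset V^\infty(\Phi)$ of dimension $r_0T^d$.

Next we turn configurations into separated sets. For $y=(y_1,\dots,y_\ell)\in\mathcal C$, let $\mu$ be the least sup-norm distance between two of its points. Replace the $i$-th coordinate of $y_j$ by

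$$\frac\delta\mu\,\Big|(-\infty,y_{j,i}]\cap\bigcup_{j'}[y_{j',i},\,y_{j',i}+\mu]\Big|.$$

Coordinates that differ by at least $\mu$ are sent to coordinates that differ by at least $\delta$. This defines a continuous equivariant map from $\mathcal C$ to the $\delta$-separated $\ell$-tuples in $[0,(\ell-1)\delta]^d$.

Given a point of $\mathcal C^J$, translate the resulting $J$ tuples by the $J$ points of $L\mathbb Z^d\cap[0,T)^d$, and extend periodically. We obtain a $\delta$-separated set $X$ of density $\ell/L^d$. By (4.13), it has the required rate. Taking the samples in one period gives a linear map $\Pi\to(\mathbb C^\ell)^{sJ}$, which depends continuously and equivariantly on the point of $\mathcal C^J$. It suffices to show that one of these maps is not injective.

Suppose that all of them are injective. Let $\mathcal E$ be the complex vector bundle over $\mathcal B=\mathcal C/(\mathbb Z/\ell)$ associated with the regular representation of $\mathbb Z/\ell$. Let $\mathcal F$ be the product of $J$ copies of $\mathcal E^{\oplus s}$, a bundle of rank $Js\ell$ over $\mathcal B^J$. By our assumption, $\mathcal F$ contains a trivial subbundle of rank $r_0T^d=Jr_0L^d$. By (4.13), a complement has rank

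$$J(s\ell-r_0L^d)<J\ell/2\le J(\ell-1).$$

Hence the Chern class $c_{J(\ell-1)}(\mathcal F)$ vanishes.

On the other hand, let $\tau\in H^2(\mathcal B;\mathbb F_\ell)$ be the first Chern class, reduced modulo $\ell$, of the line bundle given by a generating character of $\mathbb Z/\ell$. Since $d\ge3$, the injectivity of (4.12) gives $\tau^{\ell-1}\ne0$. Modulo $\ell$,

$$c(\mathcal E)=\prod_{j=0}^{\ell-1}(1+j\tau)=1-\tau^{\ell-1},\qquad\text{so}\qquad c_{\ell-1}(\mathcal E^{\oplus s})=-s\,\tau^{\ell-1}\ne0.$$

The cross product of $J$ copies of this class is a non-zero Künneth component of $c_{J(\ell-1)}(\mathcal F)$. This contradiction completes the proof. $\square$

## References

[1] B. Adcock, M. Gataric and A. C. Hansen. Density theorems for nonuniform sampling of bandlimited functions using derivatives or bunched measurements. *J. Fourier Anal. Appl.*, 23:1311–1347, 2017.

[2] A. Aldroubi, Q. Sun and W.-S. Tang. $p$-frames and shift invariant subspaces of $L^p$. *J. Fourier Anal. Appl.*, 7:1–21, 2001.

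[3] A. Aldroubi, Q. Sun and W.-S. Tang. Nonuniform average sampling and reconstruction in multiply generated shift-invariant spaces. *Constr. Approx.*, 20:173–189, 2004.

[4] D. N. Bernstein. The number of roots of a system of equations. *Funct. Anal. Appl.*, 9:183–185, 1975.

[5] A. Beurling. *The Collected Works of Arne Beurling, Vol. 2: Harmonic Analysis.* Birkhäuser, 1989.

[6] P. V. M. Blagojević, F. R. Cohen, W. Lück and G. M. Ziegler. On complex highly regular embeddings and the extended Vassiliev conjecture. *Int. Math. Res. Not.*, no. 20, 6151–6199, 2016.

[7] P. V. M. Blagojević, W. Lück and G. M. Ziegler. Equivariant topology of configuration spaces. *J. Topol.*, 8:414–456, 2015.

[8] F. Cohen and E. L. Lusk. Configuration-like spaces and the Borsuk–Ulam theorem. *Proc. Amer. Math. Soc.*, 56:313–317, 1976.

[9] E. M. Chirka. *Complex Analytic Sets.* Kluwer, 1989.

[10] M. Cornalba and B. Shiffman. A counterexample to the "transcendental Bezout problem". *Ann. of Math.*, 96:402–406, 1972.

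[11] H. Donnelly and C. Fefferman. Nodal sets of eigenfunctions on Riemannian manifolds. *Invent. Math.*, 93:161–183, 1988.

[12] H. Esnault and E. Viehweg. Dyson's lemma for polynomials in several variables (and the theorem of Roth). *Invent. Math.*, 78:445–490, 1984.

[13] C. Fefferman and E. M. Stein. $H^p$ spaces of several variables. *Acta Math.*, 129:137–193, 1972.

[14] S. Fischler and M. Nakamaye. Seshadri constants and interpolation on commutative algebraic groups. *Ann. Inst. Fourier*, 64:1269–1289, 2014.

[15] K. Gröchenig, J. L. Romero and J. Stöckler. Sampling theorems for shift-invariant spaces, Gabor frames, and totally positive functions. *Invent. Math.*, 211:1119–1148, 2018.

[16] K. Gröchenig, J. L. Romero and J. Stöckler. Sharp results on sampling with derivatives in shift-invariant spaces and multi-window Gabor frames. *Constr. Approx.*, 51:1–25, 2020.

[17] Y. Gutman, Y. Qiao and M. Tsukamoto. Application of signal analysis to the embedding problem of $\mathbb Z^k$-actions. *Geom. Funct. Anal.*, 29:1440–1502, 2019.

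[18] P. Koosis. *The Logarithmic Integral I.* Cambridge University Press, 1988.

[19] H. J. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.*, 117:37–52, 1967.

[20] D. W. Masser and G. Wüstholz. Zero estimates on group varieties I. *Invent. Math.*, 64:489–516, 1981.

[21] A. Olevskii and A. Ulanovskii. On multi-dimensional sampling and interpolation. *Anal. Math. Phys.*, 2:149–170, 2012.

[22] P. Philippon. Lemmes de zéros dans les groupes algébriques commutatifs. *Bull. Soc. Math. France*, 114:355–383, 1986.

[23] J. L. Romero, A. Ulanovskii and I. Zlotnikov. Sampling in the shift-invariant space generated by the bivariate Gaussian function. arXiv:2306.13619.
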